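# ADD NOISE NOW, CONTAMINATE LATER: √d BITS GIVE ORDER-OPTIMAL HUBER BIAS IN GAUSSIAN ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantizer for $d$-dimensional data may have to be fixed before the contamination level is known. We determine how many bits per observation it must keep for robust estimation of a Gaussian with mean of norm at most $\sqrt d$ and covariance between $I$ and $2I$. Contamination acts before encoding, at a level $\varepsilon$ below an absolute constant. With unlimited samples, a deterministic quantizer needs $\Theta(d)$ bits to retain the optimal $O(\varepsilon)$ error, for the mean or for the covariance in operator norm. A quantizer with private noise needs only $\Theta(\sqrt d)$ bits, and one such quantizer serves all these levels. We also determine the price in samples. For $n\ge(d/\varepsilon^2)^{1+\gamma}$ with fixed $\gamma>0$, and $b\ge C\log d$ bits, the minimax error for the mean has order

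$$\varepsilon\left(1+\sqrt{\frac{d}{b\min\{b,\log n\}}}\right).$$

In the same sample range, we give matching bounds for the covariance and for encoders with public randomness. Finally, we consider estimation of a bounded mean in an arbitrary norm, with identity covariance and unlimited samples. There the required number of bits is the Gaussian width of the normalized dual ball, up to a factor $O(\log d)$.

## 1 INTRODUCTION

Suppose a device reduces each observation in $\mathbb R^d$ to $b$ bits and discards the original. An analyst later learns that a fraction $\varepsilon$ of the inputs may have been outliers. From raw Gaussian data, the analyst could estimate the mean and covariance with error $O(\varepsilon)$ in every dimension (Chen et al., 2018). We ask how large $b$ must be for this to remain possible.

The difficulty is that more data cannot remove contamination bias. The index and sign of one random coordinate suffice to estimate a clean mean consistently. Outliers, however, can shift every coordinate estimate by order $\varepsilon$ at once, giving error $\varepsilon\sqrt d$. To avoid this, the decoder needs a statistic in every direction that responds to the mean and that no outlier can move very far.

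Anonymous (2027) studies encoders fixed before the contamination level in binary testing. Proposition 5 of that paper shows that robustness to input contamination depends on the row space of the channel. In particular, a noisy channel can shrink total variation without losing robustness. We show that in high dimension this distinction changes the number of bits from $d$ to $\sqrt d$.

Each bit of our encoder is a parity of a random number of hyperplane signs. For every frequency $\xi$, the decoder has a score whose conditional mean is $e^{i\langle\xi,x\rangle}$, after $x$ is clipped to a ball. The score can be exponentially large. An outlier controls only its conditional mean, which has modulus one. A large score therefore costs samples and adds no bias. Under a deterministic quantizer, the outlier chooses the output and this distinction disappears.

We prove that the resulting exchange of bits for samples is optimal. Once $n$ is polynomially larger than $d/\varepsilon^2$, error $O(\varepsilon)$ takes

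$$\Theta\big(\sqrt d+d/\log n\big)\ \text{bits with private noise},\qquad \Theta(d)\ \text{bits without it}.$$

Far below $\sqrt d$ bits, every fixed channel maps two contaminated Gaussians whose means are much more than $\varepsilon$ apart to exactly the same output law.

## 2 PROBLEM FORMULATION AND RELATED WORK

Throughout, $d\ge3$, and $c,C$ are positive absolute constants that may change between uses. Unmarked norms are Euclidean for vectors and operator norms for matrices. The nominal model is

$$\mathcal P=\{N(\theta,\Sigma):\ \|\theta\|\le\sqrt d,\ I\preceq\Sigma\preceq2I\}.$$

The $n$ observations are iid from one law in the Huber class $\mathcal H_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon W\}$, where $P\in\mathcal P$ and $W$ is arbitrary. We consider three nested classes of encoders with at most $2^b$ outputs.

- **Deterministic:** one measurable map is applied to every observation.
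- **Private:** one Markov kernel $T$ is applied independently to every observation. This is the model of Anonymous (2027).
- **Public:** the kernel may depend on the observation index and on a random seed seen by the decoder. The seed is independent of the data.

No encoder receives feedback. The decoder knows $\varepsilon$. Let $r_\theta$ be the infimum of radii $r$ for which some decoder satisfies $\Pr(\|\widehat\theta-\theta\|>r)\le1/4$ for all $P$ and $W$. Define $r_\Sigma$ in the same way. On raw data, both have order $\varepsilon+\sqrt{d/n}$ when this quantity is small (Chen et al., 2018).

A *score* is a function of what the decoder sees for one observation. Its *response* is its conditional mean given the input $x$. For a kernel $T$, the real responses form the space $\operatorname{row}(T)=\operatorname{span}\{T(y\mid\cdot)\}$. For a signed measure $\mu$, put

$$\|\mu\|_T=\sup\Big\{\int f\,d\mu:\ f\in\operatorname{row}(T),\ \sup_x|f(x)|\le1\Big\}.\tag{1}$$

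Thus $\|P-Q\|_T$ is twice the quantity $\kappa_T$ of Anonymous (2027). We write $\|\mu\|_1$ for the total mass of $|\mu|$.

**Estimation from quantized data.** Barnes et al. (2020) bound the trace of the Fisher information of a $b$-bit Gaussian observation by $O(b)$. Our deterministic lower bound rests on the same phenomenon. Abdalla & Chen (2026) give robust mean estimators that use one dithered bit per coordinate, hence $d$ bits per observation. Acharya et al. (2021) study corrupted messages for discrete laws, and Li et al. (2023) study input contamination under local privacy.

**Polynomials and approximate rank.** The closest lower-bound method is that of Dagan & Feldman (2020), who match moments to prove exponential sample bounds for non-interactive learning of linear separators. Zheng et al. (2017) use polynomial approximation for non-interactive upper bounds. The square root has the same source, Bernstein's inequality, as quadratic savings in approximate degree and quantum communication (Razborov, 2003). Our passage between rank and variance parallels the relation between approximate rank and factorization norms (Lee & Shraibman, 2009).

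**Ingredients of the encoder.** We combine hyperplane signs (Charikar, 2002), the sine transformation of Krivine (1979), and random Maclaurin features (Kar & Karnick, 2012). We remove public randomness following Newman (1991), and private randomness in the spirit of Dvoretzky et al. (1951). Bahmani (2021) uses characteristic functions for robust estimation from raw data.

## 3 ONE ENCODER FOR ALL SMALL CONTAMINATION LEVELS

For $L\ge1$, assign to the three classes the factors

$$\Phi_{\rm det}=1+\sqrt{\frac db},\qquad \Phi_{\rm priv}(L)=1+\sqrt{\frac{d}{b\min\{b,L\}}},\qquad \Phi_{\rm pub}(L)=1+\sqrt{\frac{d}{L\max\{b,L\}}}.$$

**Theorem 1 (Reusable encoders).** *Let $b\ge1$ in the public class and $b\ge C\log d$ in the other two. Each class contains an encoder, depending only on $d$ and $b$, with the following property. For all $n\ge Cd$ and $0\le\varepsilon\le c$, with $L=\log(e+n\varepsilon^2/d)$,*

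$$r_\theta\le C\big(\varepsilon+\sqrt{d/n}\big)\Phi(L),\qquad r_\Sigma\le C\min\Big\{1,\big(\varepsilon+\sqrt{d/n}\big)\Phi(L)^2\Big\}.$$

**Encoder construction.** Let $R=C_1\sqrt d$ for a large absolute constant $C_1$. Clip the input to $\bar x=x\min\{1,R/\|x\|\}$ and lift it to the unit vector

$$z(x)=\Big(\bar x/R,\ \sqrt{1-\|\bar x\|^2/R^2}\Big)\in\mathbb R^{d+1}.$$

The seed for one bit consists of an integer $\ell\ge1$, drawn with probability $2^{-\ell}$, and independent standard Gaussian vectors $g_1,\dots,g_\ell\in\mathbb R^{d+1}$. With $\operatorname{sign}0=1$, the bit is

$$Y=\prod_{s=1}^{\ell}\operatorname{sign}\langle g_s,z(x)\rangle.$$

The public encoder sends $b$ such bits, with fresh seeds for every bit and observation.

**Lemma 2 (Fourier scores).** *For every $\xi\in\mathbb R^d$, the public encoder has a complex score $\varphi_\xi$ with response $e^{i\langle\xi,\bar x\rangle}$ at every $x$, and*

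$$|\varphi_\xi|\le\cosh^b\!\Big(\frac{12R\|\xi\|}{b}\Big)\le\exp\Big(\min\Big\{\frac{72R^2\|\xi\|^2}{b},\ 12R\|\xi\|\Big\}\Big).\tag{2}$$

**From seeds to one channel.** The private encoder stores a fixed table of seeds. It picks an entry at random, spends half its bits naming that entry, and spends the rest on the corresponding parities. The table must be polynomially larger than the score bound (2). At $\|\xi\|\asymp1$, naming an entry therefore takes $O(d/b+\log d)$ bits. This fits the budget once $b$ has order $\sqrt d$.

The decoder estimates the characteristic function up to a frequency $\omega\asymp1/\Phi$. Its phase gives the mean and its modulus gives the covariance. Appendices A and B contain the proofs.

## 4 THE COST OF FEWER BITS AND THE FAILURE OF DETERMINISTIC QUANTIZERS

**Theorem 3 (Bit–sample–error trade-off).** *Let $b,n\ge1$ and $0<\varepsilon\le1/2$. Every encoder in each class, even one chosen with knowledge of $n$ and $\varepsilon$, satisfies*

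$$r_\theta\ge c\,\varepsilon\,\Phi(\log en),\qquad r_\Sigma\ge c\min\{1,\varepsilon\,\Phi(\log en)^2\}.$$

*The first bound holds with $\Sigma=I$ known, and the second with $\theta=0$ known.*

The proof perturbs the Gaussian in a random direction and expands the perturbation in spherical harmonics. Contamination cancels its first $k$ degrees. For a public encoder, $k\asymp\log n$ makes the remainder too small to detect. For a single channel, $k=b$ makes the remainder small on the entire unit ball of the row space. A little more contamination then cancels its image exactly (Appendix C).

**Corollary 4 (Minimax rates and bit thresholds).** *Fix $\gamma>0$. Let $0<\varepsilon\le c$ and $n\ge(d/\varepsilon^2)^{1+\gamma}$. For $b$ as in Theorem 1, the best errors in each class satisfy*

$$r_\theta\asymp_\gamma\varepsilon\,\Phi(\log n),\qquad r_\Sigma\asymp_\gamma\min\{1,\varepsilon\,\Phi(\log n)^2\}.$$

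*For every sufficiently large constant $A$, the least $b$ that permits $r_\theta\le A\varepsilon$ is $\Theta_{A,\gamma}(\sqrt d+d/\log n)$ for private encoders and $\Theta_A(d)$ for deterministic ones. The same thresholds hold for $r_\Sigma\le A\varepsilon$ when $\varepsilon\le c/A$.*

*Proof.* In this range, $\sqrt{d/n}\le\varepsilon$ and $\log(e+n\varepsilon^2/d)\asymp_\gamma\log n$, so Theorems 1 and 3 match. The condition $b\min\{b,\log n\}\gtrsim d$ is equivalent to $b\gtrsim\sqrt d+d/\log n$. The deterministic condition is $b\gtrsim d$. ∎

The deterministic lower bound also holds for every private encoder if contamination may act on its *outputs*. An analysis through the full output Huber classes therefore cannot detect the saving.

## 5 OTHER NORMS

The quantity $\sqrt d$ is a Gaussian width. Let $\|\cdot\|_\diamond$ be any norm, scaled so that its maximum on the Euclidean unit sphere is one. Put $w=\mathbb E\|Z\|_\diamond$ for $Z\sim N(0,I)$. Consider $N(\theta,I)$ with $\|\theta\|_\diamond\le w$. Let $r_\infty$ be the error in this norm, defined as in Section 2, with the infimum also taken over $n$.

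**Theorem 5 (Width controls the number of bits).** *Let $0<\varepsilon\le1/25$. Every private encoder has $r_\infty\ge c\varepsilon(1+w/b)$. Every deterministic encoder has $r_\infty\ge c\varepsilon(1+w/\sqrt b)$. If $b\ge C\log d$, one private encoder satisfies, for all such $\varepsilon$,*

$$r_\infty\le C\varepsilon\Big(1+\frac{w\log d}{b}\Big).$$

Error $O(\varepsilon)$ thus takes between order $w$ and order $w\log d$ bits with noise, and at least order $w^2$ without it. For example, $w\asymp_p d^{1/p}$ for the $\ell_p$ norm with $2\le p<\infty$. Appendix D gives the proof.

## 6 SCOPE AND LIMITATIONS

The saving requires outliers that are chosen without seeing the encoder's noise. At order $\sqrt d$ bits it also requires $e^{\Omega(\sqrt d)}$ samples, by Theorem 3. With polynomially many samples and fixed $\varepsilon$, the saving is a factor of order $\log d$.

Our bounds need not match when $n$ is not polynomially larger than $d/\varepsilon^2$. We do not treat levels near $1/2$, and Theorem 5 leaves a logarithmic gap. The seed table is obtained probabilistically, and we make no claim of computational efficiency.

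## REFERENCES

P. Abdalla and J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, 2026.

J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. *ICML*, 2021.

Anonymous. Compress now, contaminate later: One quantizer for every Huber level. Submission to *ICLR*, 2027.

S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli*, 2021.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

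A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.

T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.

M. Li, T. B. Berrett, and Y. Yu. On robustness and local differential privacy. *Annals of Statistics*, 2023.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

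K. Zheng, W. Mou, and L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. *ICML*, 2017.

## A PROOF OF THE FOURIER-SCORE LEMMA

Write $\xi=\|\xi\|u$ with $\|u\|=1$, and put $t=R\|\xi\|/b$. From one bit and its seed, the decoder computes

$$S=Y\prod_{s=1}^\ell\operatorname{sign}\langle g_s,(u,0)\rangle.$$

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence $\mathbb E[S\mid x,\ell]=\beta^\ell$, where $\beta=(2/\pi)\arcsin(\langle u,\bar x\rangle/R)$. Expand the entire function

$$\exp\big(it\sin(\pi\beta/2)\big)=1+\sum_{\ell\ge1}a_\ell\beta^\ell.$$

Give the bit the score $1+2^\ell a_\ell S$. Averaging over $\ell$ shows that its response is $e^{it\langle u,\bar x\rangle/R}$.

The odd coefficients are imaginary, and their moduli are dominated by the coefficients of $\sinh(t\sinh(\pi\beta/2))$. The even coefficients are real and are dominated by those of $\cosh(t\sinh(\pi\beta/2))$. Evaluating these series at $\beta=2$ and using $\sinh\pi<12$ gives

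$$2^\ell|a_\ell|\le\sinh(12t)\quad(\ell\text{ odd}),\qquad 2^\ell|a_\ell|\le\cosh(12t)-1\quad(\ell\ge2\text{ even}).$$

In both cases, $|1+2^\ell a_\ell S|\le\cosh(12t)$.

Let $\varphi_\xi$ be the product of the $b$ bit scores. They are independent given $x$, so the response is $e^{i\langle\xi,\bar x\rangle}$. The inequality $\cosh y\le\min\{e^{y^2/2},e^{|y|}\}$ completes (2). ∎

## B PROOF OF THE REUSABLE-ENCODER THEOREM

Let $\omega_0$ be the largest power of $1/2$ not exceeding $1/(25R)$. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. Let $\Xi$ consist of its multiples by $\omega_0,2\omega_0,\dots,1$, so that $\log|\Xi|\le Cd$. For $P=N(\theta,\Sigma)$ and $Q=N(\theta',\Sigma')$, write

$$D(P,Q)=\|\theta-\theta'\|+\|\Sigma-\Sigma'\|.$$

For dyadic $\omega\in[\omega_0,1]$, say that an encoder *carries $\omega$ with bound $B$* if every $\xi\in\Xi$ with $\|\xi\|\le\omega$ has a score bounded by $B$ whose response $f_\xi$ satisfies

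$$\sup_x|f_\xi(x)|\le2,\qquad \Big|\int\big(f_\xi-e^{i\langle\xi,\cdot\rangle}\big)\,d(P-Q)\Big|\le\frac{\omega_0^2}{100}D(P,Q)\quad(P,Q\in\mathcal P).\tag{3}$$

The second error is proportional to $D(P,Q)$. This allows one finite channel to serve arbitrarily small $\varepsilon$.

### B.1 Decoding

**Lemma 6.** *Suppose an encoder carries $\omega$ with bound $B$, its scores are iid across observations, and $\delta=\varepsilon+B\sqrt{d/n}\le c$. Then $r_\theta\le C\delta/\omega$ and $r_\Sigma\le C\delta/\omega^2$.*

*Proof.* Let $U\in\mathcal H_\varepsilon(P)$ be the sampling law. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every empirical score average is within $CB\sqrt{d/n}$ of $\int f_\xi\,dU$. This integral is within $4\varepsilon$ of $\int f_\xi\,dP$.

Choose $Q\in\mathcal P$ to minimize the largest discrepancy between $\int f_\xi\,dQ$ and the empirical averages. By (3), the characteristic functions of $P$ and $Q$ differ at these frequencies by at most

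$$\delta'=C\delta+\omega_0^2D(P,Q)/100.$$

Since $D(P,Q)\le3\sqrt d$, we have $\delta'\le1/30$ when $c$ is small. Both characteristic functions have modulus at least $1/e$. Taking the principal logarithm of their ratio gives

$$|\xi^\top(\Sigma-\Sigma')\xi|\le8\delta',\qquad \operatorname{dist}\big(\langle\xi,\theta-\theta'\rangle,2\pi\mathbb Z\big)\le4\delta'.$$

At $\|\xi\|=\omega_0$, the inner product has modulus below $\pi$, so it is at most $4\delta'$. Doubling $\xi$ leaves it below $\pi$, so it is again at most $4\delta'$. Induction reaches $\|\xi\|=\omega$.

The net property now gives $\|\theta-\theta'\|\le6\delta'/\omega$ and $\|\Sigma-\Sigma'\|\le16\delta'/\omega^2$. Thus $D(P,Q)\le22\delta'/\omega_0^2$. Substituting into the definition of $\delta'$ yields $\delta'\le C\delta$. ∎

### B.2 The three encoders

Consider the parameter segment from $P$ to $Q$, traversed in unit time. Since the covariance stays above $I$, its Fisher information is at most $d\,D(P,Q)^2$. Differentiation and Cauchy–Schwarz give, for bounded $F$,

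$$\Big|\int F\,d(P-Q)\Big|\le\sqrt d\,D(P,Q)\sup_{P'\in\mathcal P}\|F\|_{L^2(P')}.\tag{4}$$

**Public encoder.** Its response has modulus one and equals $e^{i\langle\xi,x\rangle}$ when $\|x\|\le R$. Under every law in $\mathcal P$, the complement has probability at most $e^{-cC_1^2d}$. For $C_1$ large, (4) proves (3) with $400$ in place of $100$. This encoder therefore carries every $\omega$, with the bound (2).

**Private encoder.** Put $m=\lfloor b/2\rfloor$ and $N=2^m$. Draw $N$ independent seeds for the $m$-bit public encoder. Let $F_{s,\xi}(x)$ be the value of $\varphi_\xi$ when input $x$ is encoded with seed $s$. Restrict to $\xi\in\Xi$ with $R\|\xi\|\le m/25$. Then (2) gives $|F_{s,\xi}|\le N^{1/4}$.

Let $H$ be the total number of hyperplanes in these seeds, so $\mathbb EH=2Nm$. By Sauer's lemma, inputs produce at most $(H+1)^{d+1}$ sign patterns. Given the seeds, the vector $(F_{s,\xi}(x))_{s\le N}$ thus takes at most $|\Xi|(H+1)^{d+1}$ values. Symmetrization, the finite-class Rademacher bound and Jensen's inequality give

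$$\mathbb E\sup_{x,\xi}\Big|\frac1N\sum_sF_{s,\xi}(x)-e^{i\langle\xi,\bar x\rangle}\Big|\le CN^{-1/4}\sqrt{dm}.\tag{5}$$

For $b\ge C\log d$, the right side is at most $\omega_0^2/(400\sqrt d)$. Fix seeds that attain this bound.

The channel chooses $s$ uniformly and outputs $s$ together with its $m$ bits. It has at most $2^b$ outputs, and its responses are the averages in (5). By (4), they satisfy (3) with $200$ in place of $100$. The channel carries every $\omega$ with $R\omega\le m/25$, with bound $\exp(72R^2\omega^2/m)$.

**Deterministic encoder.** In the private channel, replace the random index by $s(x)=\lfloor Jx_1\rfloor\bmod N$. Use only frequencies with $R\|\xi\|\le\sqrt m/25$. The scores, and hence the responses, are then bounded by $e^{72/625}<2$.

As $J\to\infty$, each periodic indicator $\mathbf 1\{s(x)=s\}$ converges weak-* in $L^\infty$ to $1/N$. The responses therefore converge weak-* to the private responses. Bounded weak-* convergence is uniform on compact subsets of $L^1$. The derivatives of the densities in $\mathcal P$, in unit parameter directions, form such a subset. Integrating along parameter segments proves (3) for one sufficiently large $J$, depending only on $d$ and $b$.

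### B.3 Choice of frequency

For the public, private and deterministic encoders respectively, set

$$\Omega=\sqrt{L\max\{b,L\}},\qquad \Omega=\sqrt{m\min\{m,L\}},\qquad \Omega=\sqrt m.$$

The decoder takes the largest dyadic $\omega\le\min\{1,\Omega/(25R)\}$. Then $\omega\ge\omega_0$ and $1/\omega\asymp\Phi(L)$. By (2), the encoder carries $\omega$ with $B\le e^{L/2}$. Hence

$$\delta\le\varepsilon+\sqrt{ed/n+\varepsilon^2}\le2\big(\varepsilon+\sqrt{d/n}\big).$$

Lemma 6 and the trivial bound $r_\Sigma\le1$ prove Theorem 1. ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 Geometry of input contamination

The second part of the next lemma extends one direction of Proposition 5 of Anonymous (2027) to inputs in $\mathbb R^d$.

**Lemma 7.** *If $\Delta$ has total mass zero and $\|\Delta\|_1\le2\varepsilon$, there are $U\in\mathcal H_\varepsilon(P)$ and $U'\in\mathcal H_\varepsilon(P')$ with*

$$U-U'=(1-\varepsilon)(P-P'-\Delta).$$

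*If $\|P-P'\|_T<2\varepsilon$, the two Huber classes contain laws with the same image under $T$.*

*Proof.* Take $(1-\varepsilon)(P+\Delta_-)$ and $(1-\varepsilon)(P'+\Delta_+)$. They have equal mass, at most one. Put the missing mass at the origin.

For the second claim, the dual unit ball of $\operatorname{row}(T)$ is the closed absolutely convex hull of the point evaluations. In finite dimension, its interior lies in the hull itself. Thus some finitely supported $\Delta$ has $\|\Delta\|_1\le2\varepsilon$ and $T\Delta=T(P-P')$. Its total mass is zero because $T$ preserves mass. Apply the first claim. ∎

### C.2 Spherical harmonics

Let $\sigma$ be the uniform law on the unit sphere. For bounded $f$ and a radius $\rho$, let $f_{\rho,\ell}$ be the degree-$\ell$ spherical harmonic component of $u\mapsto f(\rho u)$. Function norms below are taken under $\sigma$.

**Lemma 8.** *For every kernel with at most $2^b$ outputs, all $\rho,\ell$, and $p\ge2$,*

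$$\sum_y\|T(y\mid\cdot)_{\rho,\ell}\|_2\le(p-1)^{\ell/2}\,2^{b/p}.\tag{6}$$

*Proof.* Gaussian hypercontractivity (Nelson, 1973) bounds the Gaussian $L^p$ norm of a degree-$\ell$ polynomial by $(p-1)^{\ell/2}$ times its $L^2$ norm. For a homogeneous polynomial, both norms factor into radial and spherical parts. The radial $L^p$ norm is at least the radial $L^2$ norm, so the same inequality holds under $\sigma$.

Let $f=T(y\mid\cdot)$ have mean $\pi_y$ on the sphere of radius $\rho$. Since $0\le f\le1$, Hölder's inequality gives

$$\|f_{\rho,\ell}\|_2^2\le\pi_y^{1-1/p}\|f_{\rho,\ell}\|_p\le\pi_y^{1-1/p}(p-1)^{\ell/2}\|f_{\rho,\ell}\|_2.$$

Finally, $\sum_y\pi_y^{1-1/p}\le2^{b/p}$ by concavity. ∎

We treat the mean ($j=1$) and covariance ($j=2$) together. For a unit vector $v$, let $P_v$ be the law of $X=Sv+Z$, where $Z\sim N(0,I)$ is independent of $S$.

- For $j=1$, take $S=a\in(0,\sqrt d]$, so that $P_v=N(av,I)$.
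- For $j=2$, take $S\sim N(0,a)$ with $0<a\le1$, so that $P_v=N(0,I+avv^\top)$.

Put $\rho=\|X\|$ and $q=|S|\rho/d$. The law of $(|S|,\rho)$ does not depend on $v$. Since $\mathbb E[\rho^2\mid S]=d+S^2$,

$$\mathbb Eq^j\le2a\,d^{-j/2}.\tag{7}$$

Let $M$ be the rotation-invariant law with the same radial distribution as $P_v$.

Condition on $(|S|,\rho)$ and put $\kappa=|S|\rho$. The direction of $X$ has density proportional to $e^{\kappa\langle v,u\rangle}$ for $j=1$, and to $\cosh(\kappa\langle v,u\rangle)$ for $j=2$. The Funk–Hecke formula gives

$$\mathbb E\big[f(X)\,\big|\,|S|,\rho\big]=\sum_{\ell\ge0}c_\ell f_{\rho,\ell}(v),\qquad c_0=1,\quad 0\le c_\ell\le q^\ell.\tag{8}$$

Here $c_\ell$ is the ratio of modified Bessel functions $I_{\ell+d/2-1}(\kappa)/I_{d/2-1}(\kappa)$, except that odd coefficients vanish for $j=2$. The bound follows from $I_{\nu+1}/I_\nu\le\kappa/(2\nu+2)$, a consequence of the recurrence $I_\nu-I_{\nu+2}=(2\nu+2)I_{\nu+1}/\kappa$.

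**Lemma 9 (Cancelling low degrees).** *Let $k\ge1$ be an integer and $0<\tau\le1/2$. Put $h=kq/\tau$ and $\alpha=\mathbb Eh^j$. Then $P_v-M=\Delta_v+G_v$, where $\Delta_v$ has mass zero, $\|\Delta_v\|_1\le2\alpha$, and for every bounded $f$,*

$$\mathbb E_{v\sim\sigma}\Big|\int f\,dG_v\Big|\le3\,\mathbb E\Big[h^j\sum_{\ell>k}\tau^\ell\|f_{\rho,\ell}\|_2\Big].\tag{9}$$

*Proof.* By V. A. Markov's coefficient inequality (see Rivlin, 1990), a polynomial of degree at most $k$ bounded by one on $[-1,1]$ has $\ell$-th coefficient of modulus at most $k^\ell/\ell!$. Hahn–Banach and Riesz representation therefore give signed measures $\nu_1,\dots,\nu_k$ on $[-\tau,\tau]$ with

$$\int t^s\,d\nu_\ell(t)=\mathbf 1\{s=\ell\}\quad(0\le s\le k),\qquad\|\nu_\ell\|_1\le\frac{(k/\tau)^\ell}{\ell!}.$$

Let $Q_{tv}$ be the probability law with Poisson density $(1-t^2)/\|u-tv\|^d$ relative to $\sigma$, placed on the sphere of radius $\rho$. It satisfies $\int f\,dQ_{tv}=\sum_\ell t^\ell f_{\rho,\ell}(v)$.

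Work conditionally on $(|S|,\rho)$. If $h>1$, assign the entire conditional difference between $P_v$ and $M$ to $\Delta_v$. Its norm is at most $2\le2h^j$, and there is no remainder.

If $h\le1$, let $\nu=\sum_{\ell=1}^kc_\ell\nu_\ell$ and assign $\int Q_{tv}\,d\nu(t)$ to $\Delta_v$. This measure has mass zero, and

$$\|\nu\|_1\le\sum_{\ell\ge j}h^\ell/\ell!\le2h^j.$$

It has the same coefficients as (8) in degrees $1,\dots,k$. In a degree $\ell>k$, the remaining coefficient has modulus at most $q^\ell+2h^j\tau^\ell\le3h^j\tau^\ell$. Average over $(|S|,\rho)$ and use $\mathbb E_v|f_{\rho,\ell}(v)|\le\|f_{\rho,\ell}\|_2$. ∎

### C.3 Indistinguishable contaminated laws

**Proposition 10.** *For a deterministic, private or public encoder respectively, put*

$$\Psi=\sqrt{d/b},\qquad\Psi=\sqrt d/b,\qquad\Psi=\sqrt{\frac{d}{L(b+L)}}\quad(L=\log en).$$

*Let $a\le c\varepsilon\Psi^j$, with $a\le1$ if $j=2$. Let $v,v'$ be any coupling of two uniform unit vectors. With probability at least $0.99$, some $U\in\mathcal H_\varepsilon(P_v)$ and $U'\in\mathcal H_\varepsilon(P_{v'})$ give transcripts within total variation $1/4$. In the first two cases, the transcripts have identical laws for every $n$.*

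*Proof.* **Deterministic encoders.** Take $p=b+1$ in (6). Equations (7) and (8) give

$$\mathbb E_v\|T(P_v-M)\|_1\le\mathbb E\min\Big\{2,\ 2\sum_{\ell\ge j}(q\sqrt b)^\ell\Big\}\le8\,\mathbb E(q\sqrt b)^j\le16a/\Psi^j.\tag{10}$$

For a deterministic map, $\|\mu\|_T=\|T\mu\|_1$. For small $c$, Markov's inequality gives $\|P_v-P_{v'}\|_T<2\varepsilon$ with probability at least $0.99$. Lemma 7 applies.

Inequality (10) holds for every kernel. Applying Lemma 7 on the output space proves the remark about output contamination in Section 4.

**Private encoders.** By Auerbach's lemma, $\operatorname{row}(T)$ has a basis of at most $2^b$ functions $f_s$ of supremum norm one, in which every element of the unit ball has coefficients in $[-1,1]$. Hence $\|G_v\|_T\le\sum_s|\int f_s\,dG_v|$.

Apply Lemma 9 with $k=b$ and $\tau=1/2$. Each harmonic component of $f_s$ has $L^2$ norm at most one, so

$$\mathbb E_v\|P_v-M\|_T\le2\alpha+2^b\cdot3\alpha\,2^{-b}=5\alpha\le40a/\Psi^j.$$

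Markov's inequality and Lemma 7 again give exact overlap.

**Public encoders.** Take

$$k=\lceil\log_2(2n)\rceil,\qquad p=2+b/k,\qquad\tau=\frac1{4\sqrt{p-1}}.$$

By (7), $\alpha\le Ca/\Psi^j\le\varepsilon/200$ for small $c$. For every kernel $T$ with at most $2^b$ outputs, (6) and (9) give

$$\mathbb E_v\|TG_v\|_1\le3\alpha\,2^k\sum_{\ell>k}4^{-\ell}=\alpha2^{-k}.$$

Apply Lemma 7 with $\Delta=\Delta_v-\Delta_{v'}$. The resulting laws do not depend on the seed, and $U-U'=(1-\varepsilon)(G_v-G_{v'})$. Given the seed, messages are independent, so total variation is subadditive over observations. Its average over the seed and $(v,v')$ is at most $n\alpha2^{-k}\le1/400$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** If two admissible transcripts are within total variation $1/4$, the error is at least half the distance between their parameters. For the mean, take $v'=-v$, which gives distance $2a$. For the covariance, take $v'$ uniform and orthogonal to $v$, which gives distance $a$. Proposition 10 yields

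$$r_\theta\ge c\varepsilon\Psi,\qquad r_\Sigma\ge c\min\{1,\varepsilon\Psi^2\}.$$

Both errors are also at least $\varepsilon/2$. Indeed, $N(\varepsilon e_1,I)$ and $N(0,I+\varepsilon e_1e_1^\top)$ are each within total variation $\varepsilon$ of $N(0,I)$. By Lemma 7, the raw Huber classes of each pair overlap.

These bounds give $\Phi_{\rm det}$ and $\Phi_{\rm pub}$. A private encoder obeys both the private and the public bounds, and their maximum gives $\Phi_{\rm priv}$. ∎

## D PROOF FOR GENERAL NORMS

**Lower bounds.** The normalization gives $w\ge\sqrt{2/\pi}$. The Gaussian Poincaré inequality then gives $\mathbb E\|Z\|_\diamond^2\le w^2+1\le3w^2$. For a uniform unit vector $v$, it follows that

$$\mathbb E\|v\|_\diamond\ge w/\sqrt d,\qquad\mathbb E\|v\|_\diamond^2\le3w^2/d.$$

By the Paley–Zygmund and Markov inequalities,

$$\Pr\Big(\frac{w}{2\sqrt d}\le\|v\|_\diamond\le\frac{10w}{\sqrt d}\Big)\ge\frac1{12}-\frac3{100}>0.01.$$

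Some such $v$ satisfies Proposition 10 with $j=1$, $v'=-v$ and $a=c\varepsilon\Psi\le\sqrt d/10$. The means $\pm av$ are admissible and are at distance at least $aw/\sqrt d$. This gives the terms $\varepsilon w/b$ and $\varepsilon w/\sqrt b$. The term $\varepsilon$ comes from the raw pair with means $0$ and $\varepsilon u$, where $\|u\|=\|u\|_\diamond=1$.

**Encoder.** Put $R=201w$ and $\bar x=x\min\{1,R/\|x\|_\diamond\}$. This radial retraction is 2-Lipschitz in $\|\cdot\|_\diamond$. Let $k$ be the largest integer with $(d+1)^k<2^b$. For $b\ge C\log d$, we have $k\ge\max\{10,cb/\log d\}$.

List the $K\le(d+1)^k$ monomials $\mu_y$ of degree at most $k$, scaled so that $|\mu_y(\bar x)|\le1$. Set

$$T(y\mid x)=\frac{1+\mu_y(\bar x)}{2K},$$

and give the remaining probability to one further output. The row space contains every polynomial in $\bar x$ of degree at most $k$.

**Separation.** Write $P_\theta=N(\theta,I)$, and let $D=\|\theta-\theta'\|_\diamond>0$. Put $\omega=\min\{1,k/(6R),1/D\}$. Choose $\xi$ of dual norm $\omega$ with $\langle\xi,\theta-\theta'\rangle=\omega D$. The normalization gives $\|\xi\|\le1$.

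Let $p$ be the degree-$k$ Taylor polynomial of $e^{it}$. On $|t|\le k/6$, its error and the derivative of its error are at most $(e/6)^k<10^{-3}$. Thus $f(x)=p(\langle\xi,\bar x\rangle)$ is bounded by two. In the norm $\|\cdot\|_\diamond$, the function $f-e^{i\langle\xi,\cdot\rangle}$ is $4\omega$-Lipschitz everywhere and $10^{-3}\omega$-Lipschitz on the ball of radius $R$.

With probability at least $199/200$, both $\theta+Z$ and $\theta'+Z$ lie in that ball. Therefore

$$\Big|\int f\,d(P_\theta-P_{\theta'})\Big|\ge e^{-1/2}|e^{i\omega D}-1|-0.021\,\omega D\ge\omega D/2.$$

Rotating the phase and taking the real part gives $\|P_\theta-P_{\theta'}\|_T\ge\omega D/4$.

**Decoder.** The row space has finite dimension, so its unit ball consists of responses of uniformly bounded scores. Their empirical averages converge uniformly over that ball and over sampling laws. Contamination changes each expectation by at most $2\varepsilon$.

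Choose an admissible $\theta'$ to minimize the largest discrepancy from the empirical averages. For large $n$, with probability at least $3/4$, we obtain $\|P_\theta-P_{\theta'}\|_T\le5\varepsilon$. If $\theta'\ne\theta$, this gives $\omega D\le20\varepsilon<1$, so $\omega\ne1/D$. Hence

$$D\le20\varepsilon\max\{1,6R/k\}\le C\varepsilon\Big(1+\frac{w\log d}{b}\Big).\qquad∎$$
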